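# On Combining Few Bags to Learn from Label Proportions without Isotropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning from label proportions (LLP) asks for an instance-level predictor when labels are revealed only as totals over bags of instances. Saket, Raghuveer and Ravindran (2022) combine $k$ bag distributions over $n$ instances into *generalized bags*. If a certain semi-definite program is feasible, with value $\mathsf{opt}$, they show that the squared loss on $O(\mathsf{opt}\cdot k^2n\log n/\delta^2)$ generalized bags is within a factor $1\pm\delta$ of the instance-level loss. We remove the feasibility assumption. Whenever the bags span $\mathbb R^n$, which is necessary, we obtain the same guarantee from $O(n/\delta^2)$ generalized bags. We also determine how many bags of size at most $q$ each generalized bag must combine in the worst case. Outside a discrete set of values of $\delta$, the answer is $\Theta(q^{2r}+k)$, where the integer $r$ is given exactly by $\delta$ and the value of a relaxed program. Finally, we give the tight worst-case sample size for the original sampling scheme, eliminating the factor $k^2$.

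## 1 INTRODUCTION

In *learning from label proportions* (LLP), the training instances are grouped into *bags*, and the learner sees one label histogram per bag. Bags may overlap, differ in size and contain correlated instances. A predictor can therefore fit the histograms well and the individual labels poorly.

Saket et al. (2022) address this without any assumption on the labels or the model. They draw one bag from each of $k$ bag distributions and take a random linear combination. The weights come from a semi-definite program, SDP-I, which requires the combination to be isotropic. If SDP-I is feasible with value $\mathsf{opt}$, then
$$m=O(\mathsf{opt}\cdot k^2\,n\log n/\delta^2)\tag{1}$$
such *generalized bags* make the bag-level and instance-level squared losses agree within a factor $1\pm\delta$.

Feasibility is a strong requirement, since SDP-I imposes $n(n+1)/2$ equations on $k(k+1)/2$ unknowns. It fails on both real-world datasets of that paper, where a heuristic relaxation is used instead. One could invert the matrix of bags, but a generalized bag may then involve $n$ bags, which defeats mini-batch training. The cost to control is thus the *width*, the number of bags combined in one generalized bag. For bags of size at most $q$, our contributions are as follows.

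**Loss Bounds without Feasibility:** We relax SDP-I to a program with value $\kappa\ge1$, which is finite whenever a loss bound of this kind is possible at all. The earlier hypothesis is $\kappa=1$. For every fixed $\kappa$ and $\delta$ we efficiently construct $O(n/\delta^2)$ generalized bags of width $O(q^{2r}+k)$ that give the loss bound. Here $r$ depends only on $\kappa$ and $\delta$ (Theorem 4.1).

**Optimal Width:** We prove a matching lower bound for arbitrary weights. As $\delta$ decreases, the optimal exponent of $q$ jumps through $0,2,4,\dots$ at explicit thresholds (Theorem 4.2, Corollary 4.3).

**Tight Sample Size for the Original Scheme:** When SDP-I is feasible, a different weight distribution improves (1) to $O((q\cdot\mathsf{opt}+\min\{k,n\})\log n/\delta^2)$. For unrestricted bag sizes this is optimal among weights chosen independently of the bags (Theorem 4.4).

## 2 PREVIOUS WORK

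The closest work is Saket et al. (2022), from which we take generalized bags, the two losses and SDP-I. Later work on LLP obtains fast rates when bags consist of independently drawn examples (Li et al. (2024); Busa-Fekete et al. (2025); Applebaum et al. (2025)). Those results do not cover arbitrary bags over a fixed, arbitrarily labeled dataset. We know of no earlier improvement of (1) or removal of its hypothesis.

Our upper bound uses several known ideas:

- Chebyshev polynomial preconditioning (Johnson et al. (1983)), and the sparsity of low-degree polynomials in sparse matrices (Demko et al. (1984));
- importance sampling of matrix products (Drineas et al. (2006));
- the matrix Laplace transform method (Tropp (2012)), with the averaging argument of Hoeffding (1963);
- spectral sparsification (Batson et al. (2012)).

Width one is the row-reweighting problem studied by Jambulapati et al. (2023).

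Andoni et al. (2019), Montanaro and Shao (2024) and Dereziński et al. (2026) prove query lower bounds for linear systems and matrix functions, the latter two through polynomial approximation. Our lower bound concerns existence, so it holds even when all bags are known and computation is free. It tests sparse vectors against distance operators of a high-girth graph, an idea used for eigenvectors by Brooks and Lindenstrauss (2013). The exact exponent requires an additional one-sided estimate (Lemma 6.2).

## 3 GENERALIZED BAGS

The instances are indexed by $[n]$, with $n\ge2$. A bag is a subset of $[n]$, identified with its indicator vector. A *generalized bag* of *width* at most $t$ is a real linear combination $Z$ of at most $t$ bags. Its label histogram is the same combination of their histograms. The width of a collection is the largest width of a member. We write $\|\cdot\|$ for the Euclidean and operator norms.

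Let $D_1,\dots,D_k$ be distributions over bags of size at most $q\le n$. Generalized bags may use only bags in their supports. Let $b_i\leftarrow D_i$ be independent, with means $\mu_i$ and covariances $\Sigma_i$, and let $U=[\mu_1,\dots,\mu_k]$. For a $k\times k$ matrix $W\succeq0$ define
$$S(W)=\sum_iW_{ii}\Sigma_i,\qquad M(W)=S(W)+UWU^{\mathsf T}.$$
If $w$ is independent of the bags and $\mathbb E[ww^{\mathsf T}]=W$, then $Z=\sum_iw_ib_i$ has $\mathbb E[ZZ^{\mathsf T}]=M(W)$. The original program and our relaxation are

$$\begin{aligned}
\text{SDP-I:}\quad&\min\ \operatorname{tr}W&&\text{s.t. } W\succeq0,\ \ M(W)=I,\\
\text{SDP-II:}\quad&\min\ \kappa&&\text{s.t. } W\succeq0,\ \ I\preceq M(W)\preceq\kappa I.
\end{aligned}$$

We call the distributions *$\kappa$-feasible*, with *witness* $W$, if $(\kappa,W)$ satisfies the constraints of SDP-II. SDP-I is feasible exactly when they are $1$-feasible.

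**Lemma 3.1.** *The distributions are $\kappa$-feasible for some finite $\kappa$ if and only if the bags in their supports span $\mathbb R^n$.*

*Proof.* If the bags span, then $M(I)=\sum_i\mathbb E[b_ib_i^{\mathsf T}]$ is positive definite, so a multiple of $I$ is a witness. Otherwise, a nonzero vector orthogonal to all bags lies in the kernel of every $M(W)$. □

## 4 LOSS BOUNDS

For a collection $Z^{(1)},\dots,Z^{(m)}$, let $A$ be the matrix with rows $(Z^{(j)})^{\mathsf T}/\sqrt m$. For true and predicted label matrices $Y,\widehat Y\in\mathbb R^{n\times L}$, the two losses are
$$\mathsf L_{\mathsf{rse}}=\|Y-\widehat Y\|_F^2,\qquad \mathsf L_{\mathsf{bse}}=\|AY-A\widehat Y\|_F^2.$$
The collection is *$\delta$-good* if $\|A^{\mathsf T}A-I\|\le\delta<1$. Applying this to each column of $Y-\widehat Y$ gives
$$(1-\delta)\,\mathsf L_{\mathsf{rse}}\le\mathsf L_{\mathsf{bse}}\le(1+\delta)\,\mathsf L_{\mathsf{rse}}\qquad\text{for all }Y,\widehat Y.$$
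The singular values of $A$ then lie in $[1-\delta,1+\delta]$, which is the conclusion of Saket et al. (2022). Conversely, that conclusion implies $\|A^{\mathsf T}A-I\|\le3\delta$. A good collection has rank $n$, so it needs $m\ge n$ and bags that span $\mathbb R^n$.

Let $T_\ell$ be the Chebyshev polynomial of the first kind. For $\kappa>1$ and an integer $r\ge0$, put
$$\delta_r(\kappa)=\frac1{T_{2r+1}\!\left(\frac{\kappa+1}{\kappa-1}\right)}=\frac{2}{\rho^{2r+1}+\rho^{-2r-1}},\qquad\rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.\tag{2}$$
By continuity, set $\delta_r(1)=0$. In the next three statements, implied constants and degrees of polynomials depend only on $\kappa,r,\delta$. Running times are in real arithmetic, with eigendecomposition as a primitive.

**Theorem 4.1.** *Fix $\kappa\ge1$, $r\ge0$ and $\delta\in(\delta_r(\kappa),1)$. Given a witness $W$ of $\kappa$-feasibility, a randomized algorithm draws $O((q\operatorname{tr}W+\min\{k,n\})\log n)$ bags from each $D_i$ and runs in time $\operatorname{poly}(n,k,\operatorname{tr}W)$. With probability at least $1-n^{-3}$, it outputs a $\delta$-good collection with*
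$$m\le\left\lceil\frac{144\,n}{(\delta-\delta_r(\kappa))^2}\right\rceil\qquad\text{and width}\qquad O(q^{2r}+k).$$

For any $\kappa$ and $\delta$, some $r=O(\sqrt\kappa\log(2/\delta))$ has $\delta_r(\kappa)\le\delta/2$, which gives $m\le\lceil576n/\delta^2\rceil$. If SDP-I is feasible we may take $r=0$. The width is then $O(k)$, and the factor $\mathsf{opt}\cdot k^2\log n$ disappears from (1).

**Theorem 4.2.** *(a) Fix $\kappa>1$, $r\ge1$ and $0<\delta<\delta_{r-1}(\kappa)$. For every large enough $q$ there is a $\kappa$-feasible pair of distributions over bags of size $q$ for which every $\delta$-good collection has width $\Omega(q^{2r})$.*

*(b) For every $k\ge2$ there are $k$ distributions over bags of size at most $2$ that are $1$-feasible and for which every $\delta$-good collection has width at least $k\sqrt{(1-\delta)/18}$.*

Both bounds allow any number of generalized bags. Together the two theorems give the following, where $\delta_{-1}(\kappa)=1$. Part (b) supplies the lower bound when $r=0$ or $q$ is bounded.

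**Corollary 4.3.** *Let $\kappa>1$, $\delta_r(\kappa)<\delta<\delta_{r-1}(\kappa)$ and $k,q\ge2$. Over all $n$ and all $\kappa$-feasible families of at most $k$ distributions with bag size at most $q$, the worst-case least width of a $\delta$-good collection is $\Theta(q^{2r}+k)$.*

For example, $\kappa=3$ gives:

| Accuracy $\delta$ | $(1/2,\,1)$ | $(1/26,\,1/2)$ | $(1/362,\,1/26)$ |
|---|---|---|---|
| Optimal width | $\Theta(k)$ | $\Theta(q^2+k)$ | $\Theta(q^4+k)$ |

The weights in Theorem 4.1 depend on the sampled bags, though never on the labels. Call a scheme *oblivious* if each generalized bag is $\sum_iw_ib_i$ for a fresh tuple of bags, with all weights independent of all bags. The scheme behind (1) is oblivious.

**Theorem 4.4.** *(a) If SDP-I is feasible, an oblivious scheme with i.i.d. weight vectors is $\delta$-good with probability at least $1-n^{-3}$ whenever*
$$m\ge1600\,(q\cdot\mathsf{opt}+\min\{k,n\})\ln(2n^4)/\delta^2.$$
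*(b) Let $4\mid n$, $k\ge4$, $\tau\ge2$ and $n^{-3}\le\delta\le1/8$. There are $k$ distributions with $\tau\le\mathsf{opt}\le4\tau$ on which every oblivious scheme with this guarantee needs $m\ge\tau n\ln n/(512\delta^2)$.*

Taking traces in $M(W)=I$ gives $n\le q\cdot\mathsf{opt}+k$. For $k\le n/2$, part (a) therefore reads $O(q\cdot\mathsf{opt}\log n/\delta^2)$, which improves (1) by a factor of order $k^2n/q$.

## 5 SAMPLING GENERALIZED BAGS

### 5.1 Sample size for oblivious weights

We use Lemma 3.4 of Tropp (2012): independent random symmetric matrices $X_j$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_jX_j)\le\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{X_j})$.

**Lemma 5.1.** *Let $\kappa\ge1$ and $R>0$. Let $Z\in\mathbb R^n$ be a bounded random vector with $M=\mathbb E[ZZ^{\mathsf T}]$ and*
$$\mathbb E\big[e^{\|Z\|^2/(40R)}ZZ^{\mathsf T}\big]\preceq10\kappa I.\tag{3}$$
*Let $G$ be the average of $m$ independent copies of $ZZ^{\mathsf T}$, and let $G'$ be $G$ or any conditional expectation of $G$. Then for $0<\varepsilon\le1$,*
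$$\Pr[\|G'-M\|>\varepsilon]\le2n\,e^{-m\varepsilon^2/(1600\kappa R)}.$$

*Proof.* For $|\theta|\le1/(80R)$ and $s\ge0$, the inequality $s\le80Re^{s/(80R)}$ gives
$$e^{\theta s}\le1+\theta s+\tfrac12\theta^2s^2e^{|\theta|s}\le1+\theta s+40R\theta^2s\,e^{s/(40R)}.$$
Since $ZZ^{\mathsf T}$ has rank at most one, (3) yields
$$\log\mathbb Ee^{\theta ZZ^{\mathsf T}}\preceq\mathbb Ee^{\theta ZZ^{\mathsf T}}-I\preceq\theta M+400\kappa R\theta^2I.$$
Tropp's lemma, with an extra deterministic summand $-\theta mM$, gives $\mathbb E\operatorname{tr}e^{\theta m(G-M)}\le ne^{400m\kappa R\theta^2}$. The same holds for $G'$ by convexity of $\operatorname{tr}\exp$. Apply Markov's inequality with $\theta=\pm\varepsilon/(800\kappa R)$. □

Given a witness $W$, let $h_1,\dots,h_k$ be an orthonormal eigenbasis of $W^{1/2}(qI+U^{\mathsf T}U)W^{1/2}$. With independent uniform signs, set
$$w=W^{1/2}\sum_j\pm h_j.\tag{4}$$
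Then $\mathbb E[ww^{\mathsf T}]=W$, and for every choice of signs,
$$q\|w\|^2+\|Uw\|^2=R:=q\operatorname{tr}W+\operatorname{tr}(UWU^{\mathsf T})\le q\operatorname{tr}W+\kappa\min\{k,n\}.\tag{5}$$
The last step holds because $UWU^{\mathsf T}\preceq\kappa I$ has rank at most $\min\{k,n\}$.

**Lemma 5.2.** *With the weights (4), $Z=\sum_iw_ib_i$ satisfies (3) for the $R$ in (5).*

*Proof.* Condition on $w$. By (5), $\mathbb E\|Z\|^2\le R$. Changing $b_i$ changes $\|Z\|$ by at most $|w_i|\sqrt{2q}$, and the squares of these numbers sum to at most $2R$. In particular, fixing the value of one $b_i$ raises $\mathbb E\|Z\|$ by at most $\sqrt{2R}$. With or without one $b_i$ fixed, the bounded differences inequality gives
$$\Pr[\|Z\|\ge3\sqrt R+s]\le e^{-s^2/R}.$$
So $\|Z\|^2/R$ is stochastically dominated by $18+2\mathcal E$, where $\mathcal E$ is a standard exponential variable. For $\Phi=e^{\|Z\|^2/(40R)}$ we get $\mathbb E\Phi^2\le e^{0.9}/0.9<4$, and likewise $\mathbb E[\Phi\mid b_i]\le2$.

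Fix $x$ and write $\langle Z,x\rangle=\beta+\sum_i\chi_i$, where $\beta=\langle Uw,x\rangle$ and $\chi_i=w_i\langle b_i-\mu_i,x\rangle$. Let $v=\sum_i\mathbb E\chi_i^2$. Conditioning on $b_i$ in the $i$th term gives $\mathbb E[\Phi\sum_i\chi_i^2]\le2v$.

The $\chi_i$ are independent and centered, so $\mathbb E(\sum_{i\ne j}\chi_i\chi_j)^2\le2v^2$. By Cauchy–Schwarz, $\mathbb E[\Phi\sum_{i\ne j}\chi_i\chi_j]\le2\sqrt2\,v$. Hence
$$\mathbb E[\Phi\langle Z,x\rangle^2]\le4\beta^2+2(2+2\sqrt2)v\le10\,\mathbb E\langle Z,x\rangle^2.$$
Average over $w$ and use $M(W)\preceq\kappa I$. □

Lemmas 5.1 and 5.2 with $\kappa=1$ and $\varepsilon=\delta$ prove Theorem 4.4(a).

### 5.2 Weights that depend on the bags

In this subsection $\kappa>1$, the $D_i$ are given as explicit lists, and $S=S(W)$, $M=M(W)$ for a witness $W$. We have $I-UWU^{\mathsf T}\preceq S\preceq\kappa I$, so at most $k$ eigenvalues of $S$ lie below $1$. We flatten the spectrum on $[1,\kappa]$ with a polynomial and treat the remaining directions separately. Put $\Lambda=\kappa+1$ and
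$$F(\lambda)=1-\delta_r(\kappa)\,T_{2r+1}\!\left(\frac{\kappa+1-2\lambda}{\kappa-1}\right).$$

**Lemma 5.3.** *We have $|F-1|\le\delta_r(\kappa)$ on $[1,\kappa]$ and $0\le F\le1$ on $[0,1]$. Moreover,*
$$F(\lambda)=\gamma\lambda\prod_{j=1}^r(\lambda-\alpha_j)(\lambda-\bar\alpha_j),$$
*where $0<\gamma\le(4/\Lambda)^{2r+1}$ and $|\lambda-\alpha_j|\le\Lambda$ for all $\lambda\in[0,\kappa]$.*

*Proof.* The first two claims hold because $|T_{2r+1}|\le1$ on $[-1,1]$ and $T_{2r+1}$ increases from $1$ on $[1,\infty)$. The identity $T_\ell(\frac{z+1/z}2)=\frac{z^\ell+z^{-\ell}}2$ at $z=\rho e^{\mathrm i\theta_j}$, with $\theta_j=2\pi j/(2r+1)$, shows that the roots of $F$ are
$$\alpha_j=\tfrac\Lambda2(1-\cos\theta_j)-\mathrm i\sqrt\kappa\sin\theta_j,\qquad-r\le j\le r.$$
They lie in the disc with diameter $[0,\Lambda]$. The leading coefficient is
$$\gamma=\frac{\delta_r(\kappa)}2\Big(\frac4{\kappa-1}\Big)^{2r+1}\le\Big(\frac4{(\sqrt\kappa+1)^2}\Big)^{2r+1}.\qquad\square$$

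For an independent copy $b_i'$ of $b_i$, we have $\Sigma_i=\frac12\mathbb E[(b_i-b_i')(b_i-b_i')^{\mathsf T}]$. Thus $S=\sum_ac_aaa^{\mathsf T}$ with $c_a>0$, where each $a$ is a nonzero *difference* of two bags and has at most $2q$ nonzero entries.

For $x$ with $Sx\ne0$, define a random vector $\xi(x)$ by choosing $a$ with probability
$$p_a=\frac{c_a}2\left(\frac{\langle a,x\rangle^2}{x^{\mathsf T}Sx}+\frac{\|a\|^2}{\operatorname{tr}S}\right)$$
and returning $c_a\langle a,x\rangle a/p_a$. If $Sx=0$, set $\xi(x)=0$. Then
$$\mathbb E\xi(x)=Sx,\qquad\mathbb E[\xi(x)\xi(x)^{\mathsf T}]\preceq2(x^{\mathsf T}Sx)\sum_{a:\langle a,x\rangle\ne0}c_aaa^{\mathsf T}.\tag{6}$$
The AM–GM inequality also gives $\|\xi(x)\|^2\le(x^{\mathsf T}Sx)\operatorname{tr}S$.

Fix $\zeta\in(0,1)$, and put $h=\lceil8(r+1)4^{2r+1}/\zeta\rceil$ and $s=\lceil3\kappa/\zeta\rceil$. Let $(\lambda_l,v_l)$ be the orthonormal eigenpairs of $S$ with $\lambda_l<1$. Every draw below uses fresh randomness.

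> **Algorithm 1** SAMPLE-FLAT-BAG
>
> 1. Choose $a$ with probability $c_a\|a\|^2/\operatorname{tr}S$ and set $Z_0=\sqrt{\operatorname{tr}S}\,a/\|a\|$. If $S=0$, set $Z_0=0$.
> 2. For $j=1,\dots,r$: for each $u$ in the support of $Z_{j-1}$, let $\bar\xi_u$ be the average of $hq$ copies of $\xi(e_u)$. Set $Z_j=\sum_uZ_{j-1}(u)\,\bar\xi_u-\alpha_jZ_{j-1}$.
> 3. With uniform signs, set $g=\sum_l\pm\sqrt{1-F(\lambda_l)}\,v_l$. Put $x=M^{-1}g$ and $\omega=WU^{\mathsf T}x$.
> 4. Let $\bar\xi$ be the average of $ks$ copies of $\xi(x)$, and $\bar b_i$ the average of $s$ draws from $D_i$. Set $Z'=\bar\xi+\sum_i\omega_i\bar b_i$.
> 5. Return one of $\sqrt{3\gamma}\operatorname{Re}Z_r$, $\sqrt{3\gamma}\operatorname{Im}Z_r$ and $\sqrt3\,Z'$, chosen uniformly.

**Lemma 5.4.** *The output $Z$ has width at most $\max\{2(1+2hq^2)^r,\,3ks\}$ and norm at most $\operatorname{poly}(n,k,\operatorname{tr}W)$. It satisfies $\|\mathbb E[ZZ^{\mathsf T}]-I\|\le\delta_r(\kappa)+2\zeta$.*

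*Proof.* **Width and norm.** If $Z_{j-1}$ combines $t$ differences, its support has size at most $2qt$. Then $Z_j$ combines at most $t(1+2hq^2)$ differences. Real and imaginary parts use the same bags. The vector $Z'$ uses at most $3ks$ bags.

The bound on $\|\xi\|$ gives $\|Z_j\|\le(\kappa n+\Lambda)\|Z_{j-1}\|$, and $\|Z_0\|^2\le\kappa n$. Also,
$$x^{\mathsf T}Sx+x^{\mathsf T}UWU^{\mathsf T}x=g^{\mathsf T}M^{-1}g\le\|g\|^2\le k.\tag{7}$$
Hence $\|\bar\xi\|^2\le k\kappa n$ and $\|\omega\|^2\le k\operatorname{tr}W$, which bounds $\|Z'\|$.

**Steps 1–2.** Let $C_j=\mathbb E[Z_jZ_j^*]$, so that $C_0=S$. The $\bar\xi_u$ are independent with means $Se_u$. Therefore
$$C_j=(S-\alpha_jI)\,C_{j-1}\,(S-\bar\alpha_jI)+\sum_u(C_{j-1})_{uu}\operatorname{Cov}(\bar\xi_u).$$
Each difference $a$ appears in (6) for at most $2q$ of the vectors $e_u$, and $S_{uu}\le\kappa$. So
$$\sum_u\operatorname{Cov}(\bar\xi_u)\preceq\frac{2\kappa}{hq}\cdot2q\,S\preceq\frac{4\Lambda^2}hI.$$
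The last term of the recursion thus has norm at most $(4\Lambda^2/h)\|C_{j-1}\|$. Since $\|S-\alpha_jI\|\le\Lambda$, induction gives $\|C_j\|\le\Lambda^{2j+1}(1+4/h)^j$ and
$$\Big\|C_j-S\prod_{i\le j}(S-\alpha_iI)(S-\bar\alpha_iI)\Big\|\le\Lambda^{2j+1}\big((1+4/h)^j-1\big).$$
As $4r/h\le1$, we have $(1+4/h)^r-1\le8r/h$. Lemma 5.3 now gives
$$\|\gamma\operatorname{Re}C_r-F(S)\|\le4^{2r+1}\cdot8r/h\le\zeta.\tag{8}$$

**Steps 3–4.** Let $P=\mathbb E[gg^{\mathsf T}]=\sum_l(1-F(\lambda_l))v_lv_l^{\mathsf T}$. By Lemma 5.3,
$$0\preceq P\preceq I\preceq M,\qquad\|F(S)+P-I\|\le\delta_r(\kappa).\tag{9}$$
The matrix $V=M^{-1/2}UW^{1/2}$ has $VV^{\mathsf T}\preceq I$, and hence $V^{\mathsf T}V\preceq I$. It follows that
$$\mathbb E[\omega\omega^{\mathsf T}]=WU^{\mathsf T}M^{-1}PM^{-1}UW\preceq W^{1/2}V^{\mathsf T}VW^{1/2}\preceq W.$$
In particular, $\mathbb E\omega_i^2\le W_{ii}$. Since $\mathbb E[Z'\mid g]=Sx+U\omega=g$, (6) and (7) give
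$$0\preceq\mathbb E[Z'Z'^{\mathsf T}]-P=\mathbb E\operatorname{Cov}(Z'\mid g)\preceq\frac{2k}{ks}S+\frac1s\sum_iW_{ii}\Sigma_i=\frac3sS\preceq\zeta I.\tag{10}$$
Finally, $\mathbb E[ZZ^{\mathsf T}]=\gamma\operatorname{Re}C_r+\mathbb E[Z'Z'^{\mathsf T}]$. Combine (8), (9) and (10). □

### 5.3 Proof of Theorem 4.1

**Theorem 5.5.** (Batson et al. (2012)) *Let $G=\sum_jz_jz_j^{\mathsf T}$ with $z_j\in\mathbb R^n$, and let $\zeta\in(0,1)$. One can compute in polynomial time scalars $s_j\ge0$, at most $\lceil4n/\zeta^2\rceil$ of them nonzero, such that $(1-\zeta)G\preceq\sum_js_jz_jz_j^{\mathsf T}\preceq(1+\zeta)G$.*

Put $\zeta=(\delta-\delta_r(\kappa))/6$. Choose $\varepsilon\in(0,1/2]$ so that $\kappa'=(\kappa+\varepsilon)/(1-\varepsilon)$ satisfies $\delta_r(\kappa')\le\delta_r(\kappa)+\zeta$.

*Passing to lists.* With $R$ as in (5), draw $m_0=\lceil1600\kappa R\ln(4n^4)/\varepsilon^2\rceil$ bags from each $D_i$. Let $\widehat D_i$ be the empirical distributions and $\widehat M$ the corresponding map.

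For the analysis, attach independent weights (4) to the $m_0$ tuples of bags, and let $G$ be the resulting average of $ZZ^{\mathsf T}$. Given the $k$ unordered lists, each tuple has law $\widehat D_1\times\dots\times\widehat D_k$. So $\widehat M(W)$ is a conditional expectation of $G$. By Lemmas 5.1 and 5.2, $\|\widehat M(W)-M(W)\|\le\varepsilon$ except with probability $n^{-3}/2$. In that case the $\widehat D_i$ are $\kappa'$-feasible with witness $W/(1-\varepsilon)$.

*Flattening.* Run Algorithm 1 on the $\widehat D_i$ with $\kappa'>1$. Its output has width $O(q^{2r}+k)$ and second moment within $\delta_r(\kappa)+3\zeta$ of $I$. It satisfies (3) with $2$ in place of $\kappa$, and with the polynomial bound on $\|Z\|^2$ in place of $R$. By Lemma 5.1, polynomially many outputs have an empirical second moment $G_1$ with $\|G_1-I\|\le\delta_r(\kappa)+4\zeta$, except with probability $n^{-3}/2$.

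*Sparsifying.* Apply Theorem 5.5 to $G_1$. Since $\|G_1\|\le2$, the total error is at most $\delta_r(\kappa)+6\zeta=\delta$. At most $\lceil4n/\zeta^2\rceil$ generalized bags remain. Rescaling them absorbs the $s_j$ and the normalization of $A$ without changing the width. □

## 6 LOWER BOUNDS

### 6.1 Bags from high-girth graphs

Consider a bipartite graph with $N$ bag nodes of degree $q$ and $n$ instance nodes of degree $d$. Let $H$ be its $N\times n$ incidence matrix, whose rows are the bags. Its largest singular value is $\sqrt{qd}$, with constant singular vectors.

**Theorem 6.1.** *Fix $d>q\ge3$, choose a simple such graph uniformly, and let $n\to\infty$.*

*(i)* (Brito et al. (2022)) *For every $\varepsilon>0$, with probability tending to $1$, $H$ has rank $n$ and its other $n-1$ singular values lie within $\sqrt{q-1}+\varepsilon$ of $\sqrt{d-1}$.*

*(ii)* (Dumitriu and Zhu (2023)) *For every fixed $g$, the numbers of cycles of lengths $4,6,\dots,2g$ converge jointly to independent Poisson variables with finite means.*

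By (ii), the girth exceeds any fixed number with probability bounded away from zero. So there are graphs of girth greater than $2^q$ that satisfy the conclusion of (i) with $\varepsilon=1$.

Let $K_j$ be the $0/1$ matrix of pairs of bag nodes at distance $2j$, with $K_0=I$.

**Lemma 6.2.** *Let $j\ge1$, let $w\in\mathbb R^N$ have at most $t$ nonzero entries, and let the girth exceed $\max\{4j,jt^2\}$. Then*
$$|w^{\mathsf T}K_jw|\le t\|w\|^2,\qquad w^{\mathsf T}K_jw\ge-2j\big(\sqrt{t\,d^{j-1}}+d^{j-1}\big)\|w\|^2.$$

*Proof.* The first bound follows from $|w^{\mathsf T}K_jw|\le\|w\|_1^2$.

For the second, take the support of $w$ together with the shortest paths joining its pairs at distance $2j$. This subgraph has at most $jt^2$ edges, so it is a forest. Because the girth exceeds $4j$, two support nodes are at distance $2j$ in the forest exactly when they are in the graph.

Root each tree. Let $w^{(i)}(v)$ be the sum of $w$ over the descendants of $v$ exactly $i$ levels below it. By Cauchy–Schwarz, $\|w^{(i)}\|^2\le\min\{d^i,t\}\|w\|^2$.

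Group the ordered pairs at distance $2j$ by their distances $(i,i')$ to their lowest common ancestor, so that $i+i'=2j$. The group $(i,i')$ contributes
$$\langle w^{(i)},w^{(i')}\rangle-\sum_{v\text{ not a root}}w^{(i-1)}(v)\,w^{(i'-1)}(v),$$
where the sum is absent if $i=0$ or $i'=0$. Each of the $2j-1$ subtracted sums is at most $d^{j-1}\|w\|^2$. The inner product with $i=i'$ is nonnegative. Each of the other $2j$ inner products has an index at most $j-1$, so its absolute value is at most $\sqrt{t\,d^{j-1}}\|w\|^2$. □

### 6.2 Proof of Theorem 4.2(a)

We show that, as $q\to\infty$, a collection of width $o(q^{2r})$ acts on the spectrum like a polynomial of degree at most $2r$ whose top coefficient has an unhelpful sign.

**The distributions.** Choose $\kappa_0\in(1,\kappa)$ with $\delta<\delta_{r-1}(\kappa_0)$, and define $\rho$ from $\kappa_0$ as in (2). For each $q\ge3$, let $d=\lceil\rho^2q\rceil$ and take a graph as above. Its girth forces $N\ge2^{q-1}$. Let $D_1=D_2$ be uniform over its bags. Using $Nq=nd$, we find that
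$$W=\frac N2\begin{pmatrix}1&1/q-1\\1/q-1&1\end{pmatrix}\succeq0\quad\text{gives}\quad M(W)=H^{\mathsf T}H-(qd-d)\frac{\mathbf 1\mathbf 1^{\mathsf T}}n.$$
This replaces the top eigenvalue $qd$ by $d$. The condition number of $M(W)$ is therefore at most $(\frac{\rho+1}{\rho-1})^2+o(1)=\kappa_0+o(1)$. So the pair is $\kappa$-feasible for large $q$.

Suppose the claim fails. Then along a sequence $q\to\infty$ there are $\delta$-good collections of width $t=o(q^{2r})$. Write $A=JH$, where each row of $J$ has at most $t$ nonzero entries. In the limits below, indices $i,j$ stay fixed.

**Distance matrices are polynomials.** Put
$$\sigma=\sqrt{(q-1)(d-1)},\qquad X=\frac{HH^{\mathsf T}-(q+d-2)I}{2\sigma},\qquad E_j=\sigma^{-j}K_j.$$
For large $q$, counting paths gives $K_1=HH^{\mathsf T}-qI=2\sigma X+(d-2)I$ and
$$K_jK_1=K_{j+1}+(d-2)K_j+\sigma^2K_{j-1}\qquad(j\ge2).$$
For $j=1$ the last coefficient is $q(d-1)$ instead. Hence $E_j$ is a polynomial of degree $j$ in $X$, whose coefficients converge to those of $P_j$, where
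$$P_0=1,\qquad P_1=2x+\rho,\qquad P_{j+1}=2xP_j-P_{j-1}.$$
Put $x_0=-\frac{\rho+1/\rho}2=-\frac{\kappa_0+1}{\kappa_0-1}$, which is less than $-1$. The recurrence gives $P_j(x_0)=(-1/\rho)^j$.

**Two spectral measures.** The spectrum of $X$ has three parts:

- the value $x_q=-(q+d-2)/(2\sigma)\to x_0$, on the kernel of $H^{\mathsf T}$;
- a bulk inside $[-1-o(1),1+o(1)]$;
- one outlier of size $\Theta(q)$.

Fix an orthonormal eigenbasis. For each eigenvector $v$ other than the outlier, let $\varphi_q$ put mass $1/N$ at its eigenvalue, and let $\nu_q$ put mass $2\sigma\|Jv\|^2/N$ there.

If $v$ has eigenvalue $x\ne x_q$, then $u=H^{\mathsf T}v/\|H^{\mathsf T}v\|$ satisfies
$$2\sigma(x-x_q)\|Jv\|^2=\|Au\|^2\in[1-\delta,1+\delta].$$
On the bulk, therefore,
$$(1-\delta)\varphi_q\le(x-x_q)\,\nu_q\le(1+\delta)\varphi_q.\tag{11}$$
In particular, the bulk has $\nu_q$-mass $O(1)$. By the same identity, the omitted outlier would have mass $O(1/N)$ in either measure. Its contribution to any fixed moment is thus $o(1)$.

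Define $\mathcal L(E)=\frac{2\sigma}N\operatorname{tr}(JEJ^{\mathsf T})$. Sum Lemma 6.2 over the rows of $J$, using $\sigma=\Theta(q)$ and $t=o(q^{2r})$. Its two bounds give
$$|\mathcal L(E_j)|\le o(1)\mathcal L(I)\quad(j\ge2r),\qquad\mathcal L(E_{2r-1})\ge-o(1)\mathcal L(I).\tag{12}$$
Let $\theta_q=\nu_q(\{x_q\})$. Then $\mathcal L(I)=\theta_q+O(1)$ and $\mathcal L(E_{2r})=(\rho^{-2r}+o(1))\theta_q+O(1)$. So (12) forces $\theta_q=O(1)$.

We may now pass to a subsequence on which $\varphi_q\to\varphi$ and $\nu_q\to\nu$ weakly. Both limits are finite measures on $\{x_0\}\cup[-1,1]$, and (12) becomes
$$\int P_j\,d\nu=0\quad(j\ge2r),\qquad\int P_{2r-1}\,d\nu\ge0.\tag{13}$$

**The limit has a polynomial density.** The $K_j$ have disjoint supports, and for $j\ge1$ each row of $K_j$ has $\sigma^{2j}q/(q-1)$ ones. Thus $\operatorname{tr}(E_iE_j)/N\to\mathbb 1_{\{i=j\}}$, and the $P_j$ are orthonormal under $\varphi$. Put
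$$\psi=\sum_{j<2r}\Big(\int P_j\,d\nu\Big)P_j.$$
By (13), $\nu$ and $\psi\varphi$ integrate every polynomial equally. They are compactly supported, so $\nu=\psi\varphi$.

Let $\mathcal U_j$ be the Chebyshev polynomials of the second kind, with $\mathcal U_{-1}=0$. Then $P_j=\mathcal U_j+\rho\,\mathcal U_{j-1}$, and so $2(x-x_0)\,\mathcal U_j=P_{j+1}+P_j/\rho$. The measure $2(x-x_0)\varphi$ thus has mass $1/\rho$ and annihilates $\mathcal U_j$ for all $j\ge1$. It is therefore a positive multiple of the semicircle law, and the support of $\varphi$ contains $[-1,1]$.

Let $\Gamma(x)=1-(x-x_0)\psi(x)$. The limit of (11) now gives $|\Gamma|\le\delta$ on $[-1,1]$. Also $\Gamma(x_0)=1$ and $\deg\Gamma\le2r$. By (13), the coefficient $c$ of $x^{2r}$ in $\Gamma$ satisfies $c\le0$.

**The contradiction.** Let $y_0>\dots>y_{2r-1}$ be the points of $[-1,1]$ where $T_{2r-1}=\pm1$, and let $\ell_i$ be their Lagrange basis polynomials. Interpolation gives
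$$1=\Gamma(x_0)=\sum_i\Gamma(y_i)\ell_i(x_0)+c\prod_i(x_0-y_i)\le\delta\sum_i|\ell_i(x_0)|,$$
because the product has an even number of factors, all negative. The signs of both $\ell_i(x_0)$ and $T_{2r-1}(y_i)$ alternate with $i$. Hence
$$\sum_i|\ell_i(x_0)|=|T_{2r-1}(x_0)|=1/\delta_{r-1}(\kappa_0).$$
This yields $\delta\ge\delta_{r-1}(\kappa_0)$, contradicting the choice of $\kappa_0$. □

### 6.3 Proof of Theorem 4.2(b)

Let $n=k$, and let the distributions be point masses on $\{1\},\{1,2\},\{2,3\},\dots,\{k-1,k\}$. Then $U$ is invertible and $W=(U^{\mathsf T}U)^{-1}$ gives $M(W)=I$.

Flip the sign of every second coordinate, which preserves goodness. A generalized bag of width at most $t$ then has coordinates $z_u=w_u-w_{u+1}$, where $w$ has at most $t$ nonzero entries and $w_u=0$ for $u>k$. Let $\mathbb E$ denote the average over a $\delta$-good collection of width $t$.

The difference $w_u-w_{u+i}$ is a sum of at most $i$ coordinates of $z$, so its mean square is at most $2i$. At least $t$ of $w_{u+1},\dots,w_{u+2t}$ vanish. Hence
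$$\mathbb Ew_u^2\le\frac1t\sum_{i=1}^{2t}\mathbb E(w_u-w_{u+i})^2\le6t.$$
Since $\sum_uuz_u=\sum_uw_u$, we conclude that
$$(1-\delta)\frac{k^3}3\le\mathbb E\Big(\sum_uuz_u\Big)^2\le t\,\mathbb E\|w\|^2\le6t^2k.\qquad\square$$

### 6.4 Proof of Theorem 4.4(b)

Split $[n]$ into halves $B$ and $B'$, and put $p=4/(\tau n)\le1/2$. Define the distributions as follows:

- $D_1$ returns $B$ or $B'$ with probability $p/2$ each, and $[n]$ otherwise.
- $D_2=D_3$ is uniform over the bags with $n/4$ elements in each half.
- $D_4,\dots,D_k$ always return $[n]$.

Let $\Pi$ be the orthogonal projection onto the span of $\mathbb 1_B$ and $\mathbb 1_{B'}$. The vector $\sqrt\tau\,(b_4-b_1)$ has second moment $\Pi$. The independent centered vector $\sqrt{2(n-2)/n}\,(b_2-b_3)$ has second moment $I-\Pi$. Their sum is isotropic, so $\mathsf{opt}\le2\tau+4\le4\tau$.

The unit vector $x=(\mathbb 1_B-\mathbb 1_{B'})/\sqrt n$ is orthogonal to every bag in the supports except $B$ and $B'$. Every feasible $W$ thus has $1=x^{\mathsf T}M(W)x=W_{11}pn/4$, which gives $\mathsf{opt}\ge\tau$.

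In an oblivious scheme, $V:=\|Ax\|^2=\sum_{j\le m}c_j\chi_j$. Here the $\chi_j$ are independent Bernoulli($p$) variables, independent of the nonnegative vector $(c_j)$. Suppose that $\Pr[|V-1|>\delta]\le n^{-3}$.

Let $V'$ be the same sum with Bernoulli parameter $p'=(1+8\delta)p$. Couple the two by keeping each term of $V'$ independently with probability $1/(1+8\delta)$. If the event $\mathcal H=\{V'\le1+\delta\}$ had probability above $1/2$, then
$$1-3\delta\le(1-\delta)(1-2n^{-3})\le\mathbb E[V\mid\mathcal H]\le\frac{1+\delta}{1+8\delta},$$
which is false for $\delta\le1/8$.

So the sum exceeds $1+\delta$ with probability at least $1/2$ under $p'$, and at most $n^{-3}$ under $p$. The data processing inequality gives
$$\ln n\le\tfrac32\ln n-\ln2\le m\,\mathrm{KL}(p'\,\|\,p)\le\frac{m(p'-p)^2}{p(1-p)}\le128\,m\delta^2p.$$
Substituting $p=4/(\tau n)$ proves the claim. □

## 7 CONCLUSION

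Generalized bags can match the instance-level loss whenever the bags span the instance space, and $O(n/\delta^2)$ of them suffice. The cost of an infeasible SDP-I is a larger width. For fixed $\kappa$ and $\delta$, that width does not depend on the number of instances, and we determined its worst-case order in $q$ and $k$.

We have not optimized the dependence of the constants on $\kappa$ and $\delta$, which matters when $\kappa$ grows with $n$. At a threshold $\delta=\delta_r(\kappa)$, our results leave the exponent of $q$ between $2r$ and $2r+2$. An empirical evaluation of Algorithm 1 is left for future work.
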